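\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Replacement Proof of Consistency for\\ Sequential Posterior Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sequential Bayesian analysis of decentralized data can proceed by passing posterior draws from one data holder to the next and smoothing them into a new prior. Zhong, Ji and Zheng proved that their version of this procedure, FLaG-MCMC, recovers the pooled posterior in expected total variation at every stage. We give a simpler proof. Moving one of the $n$ centers of a kernel estimate changes it by at most $1/n$ in total variation, whatever the bandwidth. The Markov chain draws can therefore be exchanged, one at a time, for independent draws from the pooled posterior. This reduces every stage to the textbook case of independent sampling, with no covariance estimates, truncation, or exceptional events. The proof is self-contained and does not need the original assumption that the kernel is square integrable.
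\end{abstract}

\section{Introduction}
\label{sec:introduction}

When several data holders cannot pool their observations, they can still accumulate evidence by using each posterior as the next prior. Usually only a sample from that posterior is available. In Federated Latent Graph MCMC (FLaG-MCMC), introduced by \citet{zhong2026}, a data holder receives a reservoir of $B$ draws, forms a kernel density estimate with bandwidth $h$, and multiplies it by the local likelihood. A Markov chain targeting the product supplies the next reservoir.

The main guarantee for this procedure is Theorem~3.2 of \citet{zhong2026}: if $h\to0$ and $Bh^d\to\infty$, the target at every stage converges to the posterior given the pooled data. At the first stage the reservoir is an independent sample, and the classical $L^1$ consistency of kernel estimates applies. The difficulty lies in the later stages. There the draws are dependent, the chain starts out of equilibrium, and its target and mixing rate are random and change with $B$.

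The original proof meets this difficulty with a new bias--variance analysis for the chain. It restricts to an event on which the normalizing constant is bounded below and introduces two intermediate smoothed densities. It then bounds the bias due to the starting state, estimates and sums nonstationary covariances, and passes from $L^2$ to $L^1$ by truncating to a ball and controlling the tails.

Our observation is that the later stages reduce to the first. Draws taken $m$ steps apart have conditional laws close to the pooled posterior. Exchanging one of $n$ such draws for an exact independent draw changes the expected error by at most $1/n$ times the distance between the two laws. The total cost of the exchanges involves neither the bandwidth nor the kernel, so $m$ can be held fixed while $B\to\infty$.

\smallskip

\noindent\textbf{Contributions.}
First, we replace the whole bias--variance analysis of the chain, including Lemma~1 of \citet{zhong2026}, by one telescoping sum. Second, we obtain their theorem for every kernel that is a probability density. We retain their induction over stages and its two elementary ingredients, a Doeblin bound and the continuity of Bayes' rule, and prove both. The only fact about density estimation that we need is the result for independent samples that they cite for their first stage. A short proof of that fact is also included.

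\smallskip

\noindent\textbf{Related work.}
The closest work is \citet{zhong2026}, whose proof is the only earlier one known to us. Consistency in $L^1$ for independent samples is due in this generality to \citet{devroye1983}; see also \citet[Theorem~9.2]{devroye2001}. Kernel estimates are studied for mixing sequences by \citet{tran1989}, for nonstationary chains by \citet{aeckerle2026}, and within particle filters by \citet{legland2004}. Comparing dependent with independent samples is an established technique \citep{yu1994}, applied to density estimation by \citet{silveira1991}, \citet{neumann1998} and \citet{mcdonald2015}. Our exchange argument is the replacement method of \citet{lindeberg1922}, and it is the dual form of the coordinatewise coupling of \citet{marton1986}. Splitting a sequence into residue classes is also standard; see, for example, \citet{agarwal2013}. Doeblin bounds for proposals that dominate the target appear in \citet{mengersen1996} and \citet{holden1998}. What we add is the use of these tools to compare each reservoir directly with a sample from the pooled posterior, which is nonrandom and does not depend on $B$.

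\smallskip

\noindent\textbf{Organization.}
Section~\ref{sec:method} recalls the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope. All proofs are in Appendix~\ref{app:proofs}.

\section{The FLaG-MCMC Procedure}
\label{sec:method}

This section fixes notation for the procedure of \citet{zhong2026} with the ordinary kernel representation, which is the setting of their consistency theorem. We identify densities with the measures they define, and write $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $[n]=\{1,\ldots,n\}$.

\subsection{Reservoirs and Sequential Targets}

Let $\pi_0$ be a prior density on $\R^d$ and let $L_1,\ldots,L_N\geq0$ be the likelihoods. The pooled posteriors are
\[
\pi_i:=\pi_{i-1}L_i/Z_i,\qquad Z_i:=\int\pi_{i-1}L_i .
\]
Let $K$ be a probability density on $\R^d$ and put $K_h(u):=h^{-d}K(u/h)$. The kernel estimate with centers $y=(y_1,\ldots,y_n)$ is
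\[
\kappa_y(\theta):=\frac1n\sum_{k=1}^nK_h(\theta-y_k).
\]
The reservoir after stage $i$ is $\mathcal R_i=(\theta^{(i)}_1,\ldots,\theta^{(i)}_B)$, and $\widetilde\pi_i:=\kappa_{\mathcal R_i}$. The target at stage $i$ is
\[
\widehat\pi_i:=\widetilde\pi_{i-1}L_i/\widehat Z_i,\qquad \widehat Z_i:=\int\widetilde\pi_{i-1}L_i .
\]
If $\widehat Z_i=0$, the density $\widehat\pi_i$ and the reservoir $\mathcal R_i$ may be chosen in any measurable way.

\subsection{The Graph-Enabled Chain}

Suppose that $\widehat Z_i>0$. The chain at stage $i$ has states $x=(\theta,b)\in\R^d\times[B]$, and densities on this space are taken with respect to Lebesgue measure times counting measure. Put
\[
\gamma(x):=B^{-1}K_h\big(\theta-\theta_b^{(i-1)}\big)L_i(\theta),
\qquad \widehat\Pi_i:=\gamma/\widehat Z_i .
\]
Then $\widehat\Pi_i$ is a probability density with $\theta$-marginal $\widehat\pi_i$. Given a graph on $[B]$ with nonempty neighborhoods $\mathcal N(b)$, a constant $\rho\in(0,1)$, and proposal densities $Q_\sigma$, the chain proposes $x'=(\theta',b')$ with density
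\[
q(x,x'):=\left(\frac\rho B+(1-\rho)\frac{I\{b'\in\mathcal N(b)\}}{|\mathcal N(b)|}\right)Q_\sigma\big(\theta'\mid\theta_{b'}^{(i-1)}\big).
\]
It accepts the proposal with probability
\[
\alpha(x,x'):=\min\left\{1,\frac{\gamma(x')q(x',x)}{\gamma(x)q(x,x')}\right\},
\]
read as $1$ if the denominator vanishes. Let $P_i$ be the resulting transition kernel. The graph, the starting state and the burn-in length (possibly zero) are chosen arbitrarily before the run. The $\theta$-coordinates of the $B$ states that follow the burn-in form $\mathcal R_i$.

\section{Theoretical Properties}
\label{sec:theory}

In this section, we state a mixing bound, the consistency theorem, and the comparison inequality that links them. The constants $\rho,M,\delta,\eta$ do not depend on $B$.

\begin{assumption}\label{as:1}
There are $M,\delta,\eta>0$ such that $L_i\leq M$ and $Z_i\geq\delta$ for all $i\in[N]$, and
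\begin{equation}\label{eq:dom}
Q_\sigma(\theta\mid\theta_0)\geq\eta K_h(\theta-\theta_0)\qquad\text{for all }\theta,\theta_0\in\R^d .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:2}
The entries of $\mathcal R_0$ are independent with density $\pi_0$.
\end{assumption}

Set $c:=\rho\eta/M$. Integrating \eqref{eq:dom} gives $\eta\leq1$, so $cZ_i$ and $c\widehat Z_i$ lie in $[0,\rho]$. The first result is the content of Theorems~3.1 and~3.3 of \citet{zhong2026}.

\begin{theorem}[Stationarity and mixing]\label{thm:mix}
Under Assumption~\ref{as:1}, if $\widehat Z_i>0$, then $P_i$ is reversible with respect to $\widehat\Pi_i$, and for every state $x$ and every $m\geq1$,
\[
\dtv\big(P_i^m(x,\cdot),\widehat\Pi_i\big)\leq(1-c\widehat Z_i)^m .
\]
\end{theorem}

The next result is the main theorem.

\begin{theorem}[Consistency]\label{thm:main}
Let $N$ be fixed, let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $h\to0$ and $Bh^d\to\infty$ as $B\to\infty$. Then, for each $i\in[N]$,
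\[
\E[\dtv(\widehat\pi_i,\pi_i)]\to0
\qquad\text{and}\qquad
\E[\dtv(\widetilde\pi_i,\pi_i)]\to0 .
\]
\end{theorem}

\begin{remark}
The first limit is Theorem~3.2 of \citet{zhong2026}. Their hypotheses are the ones above together with $\int K^2<\infty$.
\end{remark}

Finally, we state the comparison inequality. For a density $f$ on $\R^d$, denote the risk under independent sampling by
\[
r_f(n,h):=\E[\dtv(\kappa_W,f)],\qquad W=(W_1,\ldots,W_n)\text{ i.i.d.\ with density }f .
\]
It is classical that $r_f(n,h)\to0$ when $h\to0$ and $nh^d\to\infty$; see Lemma~\ref{lem:iid} in the appendix.

\begin{theorem}[Comparison with independent sampling]\label{thm:compare}
Let $f$ be a density on $\R^d$, let $m\in[B]$ and $a\geq0$, and let $Y=(Y_1,\ldots,Y_B)$ be random points of $\R^d$ such that, almost surely,
\begin{equation}\label{eq:lag}
\dtv\big(\mathrm{Law}(Y_t\mid Y_1,\ldots,Y_{t-m}),f\big)\leq a\qquad\text{for }m<t\leq B .
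\end{equation}
Then, for every $h>0$,
\[
\E[\dtv(\kappa_Y,f)]\leq\max_{n\in\{\lfloor B/m\rfloor,\lceil B/m\rceil\}}r_f(n,h)+a+\frac mB .
\]
\end{theorem}

\begin{remark}
The density $f$ need not be a stationary law of $Y$. With $f=\pi_i$, the single number $a$ accounts for the dependence, the starting state, and the error inherited from earlier stages.
\end{remark}

\section{Discussion and Conclusions}
\label{sec:discussion}

We have derived the consistency of FLaG-MCMC from that of kernel estimation with independent data. The argument is short because the dependence is handled in total variation. The $L^2$ norm of a kernel component grows like $h^{-d/2}$, whereas its mass is always one. The bandwidth conditions are therefore needed only for independent samples from the fixed densities $\pi_0,\ldots,\pi_N$.

The sampler enters only through Theorem~\ref{thm:mix}, so the proof applies to any sampler with the same mixing bound. Like the original theorem, ours concerns a fixed number of stages and the ordinary kernel representation. We have not treated the shrinkage representation, in which each center depends on the entire reservoir.

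\appendix

\section{Proofs of Theoretical Results}
\label{app:proofs}

We prove Theorems~\ref{thm:mix} and~\ref{thm:compare}, deduce Theorem~\ref{thm:main}, and close with the classical result for independent samples.

\subsection{Proof of Theorem~\ref{thm:mix}}

By \eqref{eq:dom} and $L_i\leq M$, we have $q(x,x')\geq c\gamma(x')$ for all $x,x'$. Hence the density $p:=q\alpha$ of accepted moves satisfies
\[
\gamma(x)p(x,x')=\min\{\gamma(x)q(x,x'),\gamma(x')q(x',x)\}\geq c\gamma(x)\gamma(x').
\]
The minimum is symmetric in $x$ and $x'$, which gives reversibility. The inequality gives $p(x,x')\geq c\gamma(x')$ when $\gamma(x)>0$, and the same bound holds when $\gamma(x)=0$ because then $p(x,\cdot)=q(x,\cdot)$. Thus $P_i=\epsilon\widehat\Pi_i+(1-\epsilon)R$ for $\epsilon:=c\widehat Z_i$ and some Markov kernel $R$. Each step therefore contracts the total variation distance between two laws by the factor $1-\epsilon$. Apply this $m$ times to the point mass at $x$ and the stationary law $\widehat\Pi_i$. \qed

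\subsection{Proof of Theorem~\ref{thm:compare}}

Split $Y$ into the $m$ subsequences $(Y_j,Y_{j+m},Y_{j+2m},\ldots)$, $j\in[m]$. Let $V=(V_1,\ldots,V_n)$ be one of them, so that $n\in\{\lfloor B/m\rfloor,\lceil B/m\rceil\}$. Put $\Phi(v):=\dtv(\kappa_v,f)$. Each component of $\kappa_v$ has mass $1/n$, so changing one coordinate of $v$ changes $\Phi(v)$ by at most $1/n$.

Let $W_1,\ldots,W_n$ be i.i.d.\ with density $f$ and independent of $Y$, and set
\[
H_k:=(V_1,\ldots,V_k,W_{k+1},\ldots,W_n),\qquad 0\leq k\leq n .
\]
The vectors $H_k$ and $H_{k-1}$ differ only in coordinate $k$. For $k\geq2$, write $V_k=Y_t$ and condition on $Y_1,\ldots,Y_{t-m}$ and $W_{k+1},\ldots,W_n$. This fixes the other coordinates, and $\Phi$ becomes a function of coordinate $k$ with values in an interval of length $1/n$. The conditional law of $W_k$ is $f$, and by \eqref{eq:lag} that of $V_k$ is within $a$ of $f$. Therefore
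\[
\E[\Phi(H_k)]-\E[\Phi(H_{k-1})]\leq a/n .
\]
For $k=1$ the difference is at most $1/n$. Summing over $k$ gives
\[
\E[\dtv(\kappa_V,f)]\leq r_f(n,h)+a+1/n .
\]
The estimate $\kappa_Y$ is the mixture of the $m$ estimates $\kappa_V$ with weights $n/B$. Since $\dtv(\cdot,f)$ is convex, averaging the last display with these weights proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use induction on $i$. By Assumption~\ref{as:2} and Lemma~\ref{lem:iid} below, $\E[\dtv(\widetilde\pi_0,\pi_0)]=r_{\pi_0}(B,h)\to0$. Let $i\in[N]$ and suppose that $\E[\dtv(\widetilde\pi_{i-1},\pi_{i-1})]\to0$.

\smallskip

\noindent\textbf{Step 1.} We first treat $\widehat\pi_i$. Put $\Delta:=\|(\widetilde\pi_{i-1}-\pi_{i-1})L_i\|_1$. Then $\E[\Delta]\to0$ because $L_i\leq M$. Since $|\widehat Z_i-Z_i|\leq\Delta$, we have $\widehat Z_i\to Z_i$ in probability. The identity
\[
Z_i(\widehat\pi_i-\pi_i)=(Z_i-\widehat Z_i)\widehat\pi_i+(\widetilde\pi_{i-1}-\pi_{i-1})L_i
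\]
holds in $L^1$, even if $\widehat Z_i=0$, and gives $\dtv(\widehat\pi_i,\pi_i)\leq\Delta/\delta$. Hence $\E[\dtv(\widehat\pi_i,\pi_i)]\to0$.

\smallskip

\noindent\textbf{Step 2.} We next treat $\widetilde\pi_i$. Fix $m$, let $B\geq m$, and condition on everything that precedes the run at stage $i$. Then $Y=\mathcal R_i$ satisfies \eqref{eq:lag} with
\[
f=\pi_i,\qquad a=(1-c\widehat Z_i)^m+\dtv(\widehat\pi_i,\pi_i).
\]
Indeed, if $\widehat Z_i>0$, the Markov property shows that the law of $Y_t$ given $Y_1,\ldots,Y_{t-m}$ is a mixture of $\theta$-marginals of the laws $P_i^m(x,\cdot)$. By Theorem~\ref{thm:mix}, each of these marginals is within $(1-c\widehat Z_i)^m$ of $\widehat\pi_i$. If $\widehat Z_i=0$, then $a\geq1$ and \eqref{eq:lag} is trivial.

Apply Theorem~\ref{thm:compare} and take expectations. As $m$ is fixed, $m/B\to0$ and $\lfloor B/m\rfloor h^d\to\infty$, so the risk term tends to zero by Lemma~\ref{lem:iid}. Step~1 and bounded convergence now give
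\[
\limsup_{B\to\infty}\E[\dtv(\widetilde\pi_i,\pi_i)]\leq\lim_{B\to\infty}\E[a]=(1-cZ_i)^m .
\]
Since $Z_i>0$, letting $m\to\infty$ completes the induction. \qed

\subsection{Independent Samples}

The following result is Theorem~9.2 of \citet{devroye2001}. We include a version of the standard proof so that the paper depends on no quoted result about density estimation.

\begin{lemma}\label{lem:iid}
For any probability densities $f$ and $K$ on $\R^d$, we have $r_f(n,h)\to0$ as $h\to0$ and $nh^d\to\infty$.
\end{lemma}

\begin{proof}
Replacing $K$ by another density $K'$ changes $r_f(n,h)$ by at most $\dtv(K,K')$, uniformly in $n$ and $h$. We may therefore assume that $K$ is bounded. The variable $\kappa_W(\theta)$ has mean $(K_h*f)(\theta)$, and by independence its standard deviation $s(\theta)$ satisfies $\int s^2\leq\lambda^2$, where $\lambda:=\|K\|_2/\sqrt{nh^d}\to0$. Use $(f-\kappa_W)_+\leq f$ and then $\min\{f,s\}\leq\min\{f,\lambda\}+s^2/\lambda$ to obtain
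\begin{align*}
r_f(n,h)=\int\E[(f-\kappa_W)_+]
&\leq\|f-K_h*f\|_1+\int\min\{f,s\}\\
&\leq\int K(u)\,\|f-f(\cdot-hu)\|_1\,du+\int\min\{f,\lambda\}+\lambda .
\end{align*}
Translation is continuous in $L^1$, so both integrals in the last line tend to zero by dominated convergence.
\end{proof}

\end{document}
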